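# Sparsification-amplified Differential Privacy of Noisy Local Solvers: The Exact Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client that runs noisy gradient descent and uploads a fraction $p=k/d$ of the coordinates might be expected to reduce its privacy loss by the factor $p$. However, the withheld coordinates depend on the data and move the uploaded ones through the Hessian. We prove that the correct factor is
$$\rho(\kappa,p)=\frac{\kappa p}{1-p+\kappa p}.$$
For the last iterate, $\kappa$ is an explicit variance ratio bounded by the condition number. For the averaged iterate of a long run, it is the squared condition number. After a random rotation, our Rényi bounds are sharp, including the leading constant. Without rotation they hold under a Gershgorin condition, and can otherwise fail even for evenly spread sensitivity. The same factor gives a sharp entropy inequality: relative to any log-concave measure with condition number $\kappa$, a random marginal retains on average at most a fraction $\rho(\kappa,p)$ of the relative entropy. For uniformly random subspaces, the trace of the Hessian can replace its largest eigenvalue. Finally, we show that the worst-case privacy gained by sparsifying is also available, at no greater error, by adding output noise.

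## 1 Introduction

In federated learning (FL), clients train a common model while their records stay on their devices. Their uploads are expensive and can leak those records. One remedy for both problems is to solve a local problem by noisy gradient descent and upload only $k$ of the $d$ coordinates of the result. It is natural to ask how much the second step strengthens the differential privacy (DP) provided by the first.

Such gains are well documented when a fixed vector is randomized once. They have been proved for sparsified Gaussian mechanisms (Hu et al., 2023; Chen et al., 2023, 2024), ternary compressors (Jin et al., 2023) and noisy random projections (Hu et al., 2026).

Huo et al. (2024) sought the same gain when the noise is injected inside an iterative solver, in their case for a cubic regularized Newton step. They apply the Gaussian mechanism to the selected coordinates at each inner step, and conclude that the noise variance may be multiplied by $p=k/d$. This argument holds the current iterate fixed. But the unselected coordinates of that iterate are hidden and depend on the data, and the Hessian carries them into the selected ones. We show that the factor $p$ is wrong in general, and we find the right one.

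Existing analyses of hidden iterates do not settle the question. Amplification by iteration (Feldman et al., 2018; Altschuler and Talwar, 2022; Bok et al., 2024) and the analysis of the regularized exponential mechanism (Gopi et al., 2022) concern the whole output vector. They give no gain for releasing part of it.

The closest result comes from sampling. Ascolani et al. (2024) proved entropy contraction for the Gibbs sampler and for hit-and-run under log-concavity. In our notation their factor is $1-(1-p)/\kappa$, which does not vanish as $p\to0$ when $\kappa>1$. Arnese and Lacker (2026) study a different property of typical marginals, namely their distance to product measures. Table 1 compares the relevant results.

**Table 1.** Factor gained by releasing a fraction $p$ of the coordinates.

| Work | Object | Divergence | Factor |
|---|---|---|---|
| Bok et al. (2024); Gopi et al. (2022) | Last iterate; Gibbs sample | Gaussian DP | $1$ (post-processing) |
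| Huo et al. (2024) | Averaged iterate | $(\varepsilon,\delta)$-DP | $p$ (claimed) |
| Ascolani et al. (2024) | Log-concave measure | KL | $1-(1-p)/\kappa$ |
| This paper | All of the above | Rényi; KL | $\rho(\cdot,p)$, sharp |

We make three contributions.

1. We determine the privacy of a sparsified noisy solver, for the last iterate (**Theorem 1**) and for the whole trajectory (**Theorem 2**). The second result allows non-convex objectives. **Theorem 3** gives matching lower bounds.
2. We prove a sharp entropy inequality for random marginals of log-concave measures (**Theorem 4**). We also show that sparsification amplifies the exponential mechanism at a rate set by its average curvature (**Theorem 5**).
3. We compare the privacy gained with the error introduced (**Theorem 6**).

Sections 2 and 3 give the model and the algorithm. Sections 4 and 5 treat privacy and utility, Section 6 evaluates the formulas, and Section 7 concludes. Proofs are in the appendices.

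*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{proj}_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$. A divergence between random variables is the divergence between their laws. For $\kappa\ge1$ and $p\in(0,1)$, put $\psi=1/(1-p+\kappa p)$ and $\rho=\rho(\kappa,p)=\kappa p\psi$. Then $\rho,\psi\in(0,1]$ and
$$\rho+(1-p)\psi=1,\qquad \rho^2+\kappa p(1-p)\psi^2=\rho. \tag{1}$$

## 2 Preliminaries and Problem Formulation

### 2.1 Sparsifiers

**Definition 1.** A *sparsifier of rate $p$* is a random orthogonal projector $P$ on $\mathbb R^d$ with $\mathbb EP=pI$. The receiver reconstructs $y$ as $\mathcal S(y)=Py/p$. The *random-$k$* sparsifier projects onto $k$ uniformly chosen coordinates. The *rotated* sparsifier projects onto a uniformly random $k$-dimensional subspace. Both have $p=k/d$, where $1\le k<d$.

We treat three settings together. Each fixes a norm $\|\cdot\|_*$, with its induced matrix norm, and a number $k_*$.

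| Setting | Sparsifier | $\Vert x\Vert_*$ | $k_*$ |
|---|---|---|---|
| (R) | rotated | $\Vert x\Vert$ | $k$ |
| (C) | random-$k$ | $\sqrt d\,\Vert x\Vert_\infty$ | $k$ |
| (G) | any | $\Vert x\Vert$ | $p$ |

### 2.2 Basic Setup

There are $n$ clients with $m$ records each. In every round, a client builds a local objective $F$ on a set $\mathcal X\subseteq\mathbb R^d$ from its records and the public history. We write $F'$ for the objective obtained when one record is replaced.

**Assumption 1.** The objectives are $C^2$. There are constants $L>0$, $\mu\le L$ and $\Delta>0$ such that, for all datasets and all $\theta\in\mathcal X$,
$$\Big\|\nabla^2F(\theta)-\tfrac{L+\mu}2I\Big\|_*\le\tfrac{L-\mu}2,\qquad \|\nabla F(\theta)-\nabla F'(\theta)\|_*\le\Delta .$$

In (R) and (G), the first condition says that the Hessian eigenvalues lie in $[\mu,L]$. In (C), it says that the Gershgorin intervals do, and the second condition bounds the sensitivity of each coordinate by $\Delta/\sqrt d$.

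**Assumption 2.** Either $\mathcal X=\mathbb R^d$, or $\mathcal X$ is a box and $P$ is diagonal.

For example, take the cubic Newton model of Huo et al. (2024), built from the full local gradient and Hessian, on a box of diameter $D$. Let the loss be $\mu$-strongly convex, with Lipschitz constants $L_0,L_1,L_2$ for its value, gradient and Hessian. Then the Euclidean form of Assumption 1 holds with $L=L_1+L_2D$ and $\Delta=2(L_0+L_1D)/m$.

### 2.3 Threat Model and DP

The adversary sees every message and every projector, and may know the data of all other clients. The projectors are independent of the data and of the client's private noise.

**Definition 2.** An algorithm is $(\varepsilon,\delta)$-DP if the adversary's views $O,O'$ on datasets differing in one record satisfy $\mathbb P\{O\in\mathcal O\}\le e^\varepsilon\,\mathbb P\{O'\in\mathcal O\}+\delta$ for every event $\mathcal O$.

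We work with the Rényi divergence $D_\alpha(\nu\|\pi)=\frac1{\alpha-1}\log\int(d\nu/d\pi)^\alpha d\pi$, where $\alpha>1$. Bounds on $D_\alpha$ add under adaptive composition, and a bound $c$ implies $(c+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP (Mironov, 2017).

### 2.4 Problem Statement

We address three questions.

- (a) By what factor does sparsification reduce the privacy loss of a solver with coupled coordinates?
- (b) Does that factor reflect a general property of log-concave distributions?
- (c) Does the gain improve the trade-off between privacy and accuracy?

## 3 Main Algorithm

**Algorithm 1 (Federated loop).** Start from a public $x_0\in\mathcal X$. For $t=0,\dots,T-1$:

1. The server broadcasts $x_t$.
2. Client $i$ runs Algorithm 2 on its objective from $\theta_0=x_t$ and sets $y_i=\theta^{\rm out}-x_t$.
3. It draws a fresh projector $P_i$, shared through a seed, and uploads $P_iy_i$.
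4. The server sets $x_{t+1}=\mathrm{proj}_{\mathcal X}\big(x_t+\frac1n\sum_i\mathcal S_i(y_i)\big)$.

**Algorithm 2 (Noisy solver).** For $s=0,\dots,\tau-1$, draw $\xi_s\sim\mathcal N(0,I)$ and set
$$\tilde\theta_{s+1}=\theta_s-\eta_s\nabla F(\theta_s)+\eta_s\sigma\xi_s,\qquad \theta_{s+1}=\mathrm{proj}_{\mathcal X}(\tilde\theta_{s+1}).$$
Return as $\theta^{\rm out}$ either $\theta_\tau$ or a fixed weighted average of the iterates.

**Remark 1.** With a box, decreasing steps and a weighted average, Algorithm 2 is the GMSolver of Huo et al. (2024). We do not use or analyze their subsampling of records.

## 4 Privacy Analysis

The factor $\rho$ has a simple origin. Suppose that changing a record displaces the output by $w$. To hide the change, it suffices to produce, by altering the noise, any displacement $Y$ with $PY=Pw$. We use
$$Y=\rho w+\psi(P-pI)w .$$
The first term costs $\rho^2$ times as much as $w$ itself. The second has mean squared length $p(1-p)\psi^2\|w\|^2$, but it may point in stiff directions, where displacement is $\kappa$ times as expensive. By (1), the total is $\rho$. The proofs must achieve this although $w$ is random and becomes known only step by step.

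### 4.1 Finite Runs

**Theorem 1 (Last iterate).** Let Assumptions 1 and 2 hold with $\mu\ge0$, and let $\eta_s=\eta\le1/L$. Put $\gamma_+=1-\eta\mu$, $\gamma_-=1-\eta L$, and
$$W=\eta\Delta\sum_{j=0}^{\tau-1}\gamma_+^j,\qquad A_\pm=\eta^2\sigma^2\sum_{j=0}^{\tau-1}\gamma_\pm^{2j},$$
$$K^2=\rho\Big(\frac{A_+}{A_-},p\Big)\frac{W^2}{A_+}=\frac{W^2}{A_++(1/p-1)A_-}.$$
Let $O=(P,P\theta_\tau)$, and let $O'$ be its counterpart under $F'$. If $\alpha>1$ and $10\alpha K<\sqrt{k_*}$, then
$$D_\alpha(O\|O')\le\frac{\alpha K^2}2\Big(1+\frac{10\alpha K}{\sqrt{k_*}}\Big). \tag{2}$$
Without any restriction on $K$, the total variation distance between $O$ and $O'$ is at most $K/2$.

*Proof.* See Appendix B.

The quantity $W^2/A_+$ is the optimal constant without sparsification (Bok et al., 2024). Summing the geometric series gives $A_+/A_-\le\min\{L/\mu,\,1+2\eta L\tau\}$. For $\mu>0$, the ratio approaches $L/\mu$ in long runs with small steps.

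**Theorem 2 (All iterates).** Let Assumptions 1 and 2 hold, with $\mu$ of either sign and any steps $\eta_s>0$. Put $W_0=0$ and
$$W_{s+1}=\max\{|1-\eta_s\mu|,|1-\eta_sL|\}\,W_s+\eta_s\Delta,$$
$$\hat\kappa=\frac1\tau\sum_{s=0}^{\tau-1}\Big(1+\frac{(L-\mu)W_s}\Delta\Big)^2,\qquad K^2=\rho(\hat\kappa,p)\,\frac{\tau\Delta^2}{\sigma^2}.$$
Then the conclusions of Theorem 1 hold for $O=(P,P\theta_1,\dots,P\theta_\tau)$, and hence for every sparsified weighted average.

*Proof.* See Appendix B.

If $\mu>0$ and $\eta_s\le1/L$, then $W_s\le\Delta/\mu$ and so $\hat\kappa\le(L/\mu)^2$.

**Corollary 1.** In setting (R) or (C), let $K$ be given by the theorem that covers $\theta^{\rm out}$, and put $c=\varepsilon+2\log(1/\delta)$. If $kT>50c$ and $K^2\le\varepsilon^2/(2cT)$, then Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Take $\alpha=c/\varepsilon$. Then $\alpha^2K^2<k/100$, so each round costs at most $\alpha K^2$. The $T$ rounds cost at most $\varepsilon/2$, and conversion to DP adds $\varepsilon/2$. ∎

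### 4.2 Lower Bounds

**Theorem 3.** Let $\mathcal X=\mathbb R^d$. Each statement below holds for a pair of quadratics with Hessian eigenvalues in $[\mu,L]$ and $\|\nabla F-\nabla F'\|_\infty\le\Delta/\sqrt d$, and for every $\alpha>1$.

- (a) With the parameters of Theorem 1, $D_\alpha(O\|O')=\alpha K^2/2$ for random-$k$. For the rotated sparsifier, $D_\alpha(O\|O')\ge\frac k{k+2}\cdot\alpha K^2/2$.
- (b) Let $\mu>0$ and $\eta_s=\eta\le1/L$. The same two statements hold for the sparsified uniform average of the iterates, with $K$ from Theorem 2, up to a factor $1+o(1)$ as $\tau\to\infty$.
- (c) Let $L=3\mu$, $\eta_s=1/L$ and $\tau\ge2$. For the last iterate under random-$k$,
$$D_\alpha(O\|O')\ge\frac{\alpha\Delta^2}{66\sigma^2}-\frac{\log(1/p)}{\alpha-1}.$$

*Proof.* See Appendix C.

**Remark 2.** Parts (a) and (b) show that (2) has the exact leading constant in (G), and in (R) for large $k$. The same quadratics, with $L$ replaced by $(L+\mu)/2$, satisfy the hypotheses of (C). By (b), an averaged iterate may gain only a constant factor once $L/\mu\ge\sqrt{d/k}$.

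**Remark 3.** In (c), take $\sigma^2$ proportional to $p\Delta^2$. Then $K$ stays bounded as $p\to0$, while $D_\alpha\to\infty$. Evenly spread sensitivity and good conditioning therefore do not suffice for random-$k$. This is why (G) allows only a short range of $\alpha$. A rotation or the Gershgorin condition removes the obstruction.

### 4.3 Log-concave Measures and the Exponential Mechanism

A long unconstrained run with small steps approximately samples from a Gibbs measure $\pi\propto e^{-V}$. For such a measure, the factor $\rho$ holds against every alternative distribution. Write $\nu_P$ for the law of $PX$ when $X\sim\nu$ and $P$ is fixed.

**Theorem 4 (Entropy inequality).** Let $\pi\propto e^{-V}$ be a probability measure on $\mathbb R^d$ with $V\in C^2$, and let $P$ be a sparsifier of rate $p$.

- (a) If $\mu I\preceq\nabla^2V\preceq\kappa\mu I$ with $\mu>0$, then every probability measure $\nu$ satisfies
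$$\mathbb E_P\,\mathrm{KL}(\nu_P\|\pi_P)\le\frac{\kappa p}{1-p+\kappa p}\,\mathrm{KL}(\nu\|\pi). \tag{3}$$
For random-$k$, the constant is attained for all $d$, $k$ and $\kappa$.
- (b) For the rotated sparsifier, (3) holds under the weaker hypotheses $\nabla^2V\succeq\mu I$ and $\operatorname{tr}\nabla^2V\le\kappa\mu d$.
- (c) Suppose $\mu I\preceq\nabla^2V\preceq LI$, with $\mu$ of either sign. Suppose also that the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\pi)\le2C\,\mathrm{KL}(\nu\|\pi)$ for all $\nu$. Then (3) holds with the constant $p\,[1+(1-p)(L-\mu)C]$.

*Proof.* See Appendix D.

**Remark 4.** For $\kappa=1$, (3) is the entropy form of the geometric Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009). For $k=1$, it gives the dimension-free bound
$$\sum_{j=1}^d\mathrm{KL}(\nu_j\|\pi_j)\le\kappa\,\mathrm{KL}(\nu\|\pi)$$
on coordinate marginals, although $\pi$ need not be a product. By convexity of KL, the sampler that redraws $X$ given $PX$ contracts relative entropy by $\rho(\kappa,p)$. This improves the factor $1-(1-p)/\kappa$ in Table 1 to the optimal one.

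**Theorem 5 (Exponential mechanism).** Let $V,V'\in C^2(\mathbb R^d)$ have Hessian eigenvalues in $[\mu,L]$ with $\mu>0$, and let $\|\nabla V-\nabla V'\|\le G$. Let $X,X'$ have densities proportional to $e^{-V},e^{-V'}$. For the rotated sparsifier, put $O=(P,PX)$ and $O'=(P,PX')$.

- (a) If $K^2=\rho(L/\mu,p)\,G^2/\mu$ and $10\alpha K<\sqrt k$, then (2) holds with $k_*=k$.
- (b) If both Hessians have trace at most $\bar\kappa\mu d$, and $288\alpha^2LG^2\le\mu^2d$, then
$$D_\alpha(O\|O')\le35\,\alpha\,\bar\kappa p\,G^2/\mu .$$

*Proof.* See Appendix E.

Without sparsification, the optimal bound is $\alpha G^2/(2\mu)$ (Gopi et al., 2022). Part (b) thus recovers a gain of order $k/d$ whenever the average eigenvalue is comparable to the smallest one. The largest eigenvalue only limits the range of $\alpha$.

## 5 Utility Analysis

The formula for $K$ in Theorem 1 values sparsification like extra noise of variance $(1/p-1)A_-$ per coordinate. Sparsification always introduces at least that much error.

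**Theorem 6.** Assume the hypotheses of Theorem 1 in setting (R).

- (a) For every objective, the step $y=\theta_\tau-\theta_0$ satisfies $\mathbb E\|\mathcal S(y)-y\|^2\ge(1/p-1)dA_-$. Releasing $y+\mathcal N(0,(1/p-1)A_-I)$ instead has exactly this error, and satisfies $D_\alpha\le\alpha K^2/2$ for all $\alpha>1$.
- (b) Let $y_i^\circ$ be the step client $i$ would compute without noise, and suppose $\|y_i^\circ\|\le r$. With $\Gamma=\rho(A_+/A_-,p)\,dW^2/K^2$,
$$\mathbb E\Big\|\frac1n\sum_{i=1}^n\big(\mathcal S_i(y_i)-y_i^\circ\big)\Big\|^2\le\Gamma+\frac{2(1-p)}{np}(r^2+\Gamma).$$

*Proof.* See Appendix F.

**Remark 5.** By part (a) and Theorem 3(a), output noise is at least as accurate as sparsification and, up to the factor $1+2/k$, at least as private in the worst case. The benefit of sparsification is that it provides this privacy while shortening the message. By part (b), at fixed privacy it also shrinks the term of the error bound that does not decay with $n$.

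## 6 Numerical Evaluation

The values in this section come from the formulas and involve no simulation. Table 2 lists the exact worst-case factors for long runs with small steps.

**Table 2.** Amplification factors.

| $p$ | $L/\mu$ | Last iterate | Averaged iterate |
|---|---|---|---|
| 0.01 | 3 | 0.029 | 0.083 |
| 0.01 | 10 | 0.092 | 0.503 |
| 0.1 | 3 | 0.250 | 0.500 |
| 0.1 | 10 | 0.526 | 0.917 |

At $p=0.01$ and $L/\mu=10$, the factor $p$ understates the loss of the averaged iterate fiftyfold.

Average curvature can change the picture. Consider ridge logistic regression with $d=2000$ and $\mu=10^{-4}$, the sizes used by Huo et al. (2024), and features of norm at most one. The condition number is at most $2501$, while $\bar\kappa\le2.25$. For a Gibbs sample with $p=0.1$, Theorem 4(a) gives the factor $0.996$, whereas Theorem 4(b) gives $0.2$.

## 7 Conclusion and Future Work

Sparsification amplifies the privacy of a noisy solver by the factor $\kappa p/(1-p+\kappa p)$. The same factor is the optimal entropy contraction for random marginals of log-concave measures.

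Three questions remain open. We prove the average-curvature bound only for Gibbs measures, and its Rényi form only up to a constant. Our constrained results cover only boxes with diagonal projectors. The combined effect of sparsification and record subsampling is also undetermined.

## Appendix A. Supporting Lemmas

Throughout the appendices, $t\in[0,1]$ is an interpolation parameter, $Q=P-pI$ and $R=\rho I+\psi Q$. Then
$$\mathbb EQ=0,\qquad Q^2=(1-2p)Q+p(1-p)I,\qquad PR=P. \tag{4}$$
For a fixed unit vector $e$, write $Z=\|Pe\|^2$. For the rotated sparsifier, $Z$ has the Beta$(\frac k2,\frac{d-k}2)$ law, so $\mathbb EZ=p$ and $\mathbb EZ^2=p\frac{k+2}{d+2}$.

The first lemma uses the varying-exponent method familiar from hypercontractivity and from dimension-free Harnack inequalities (Wang, 1997).

**Lemma 1.** Let $O_t$ be random vectors and $M_t$ real random variables. Suppose that $\frac d{dt}\mathbb Eh(O_t)=\mathbb E[h(O_t)M_t]$ for all $t$ and all smooth bounded $h$ with bounded gradient. If $\mathbb Ee^{\lambda M_t}\le e^{\lambda^2C/2}$ for all $t$ and $|\lambda|\le\alpha$, then $D_\alpha(O_0\|O_1)\le\alpha C/2$.

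*Proof.* Take such an $h$ with $\inf h>0$. Let $q=1+t/(\alpha-1)$ and $\Psi(t)=\frac1q\log\mathbb Eh(O_t)^q$. Let $\tilde{\mathbb E}$ be expectation under the probability tilted by $h(O_t)^q$, and let $\mathcal H$ be the relative entropy of this tilt. Then
$$\Psi'=\frac{q'}{q^2}\mathcal H+\frac1q\tilde{\mathbb E}M_t .$$
Put $\lambda=q/q'\le\alpha$. The variational formula for entropy gives $-\lambda\tilde{\mathbb E}M_t\le\mathcal H+\lambda^2C/2$, so $\Psi'\ge-(\alpha-1)C/2$. Hence
$$\mathbb Eh(O_0)\le e^{(\alpha-1)C/2}\,\big(\mathbb Eh(O_1)^{\alpha/(\alpha-1)}\big)^{(\alpha-1)/\alpha}.$$
By approximation, this holds for all bounded measurable $h\ge0$. By duality, the density of $O_0$ with respect to $O_1$ has $L^\alpha$ norm at most $e^{(\alpha-1)C/2}$, which is the claim. ∎

**Lemma 2.**

- (i) For the rotated sparsifier and symmetric $B$ with $\|B\|\le d/4$, we have $\mathbb Ee^{\operatorname{tr}(QB)}\le e^{2p\|B\|_F^2/d}$.
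- (ii) In each setting, if $\|x\|_*,\|x'\|_*\le1$ and $|u|\le k_*/4$, then $\mathbb Ee^{u\langle x,Qx'\rangle/p}\le e^{2u^2/k_*}$.
- (iii) For the rotated sparsifier and all vectors $a,b$, we have $\mathbb Ee^{\langle a,Qb\rangle}\le\mathbb Ee^{4\|a\|^2\|b\|^2Z/d}$.

*Proof.* (i) Let $P$ project onto the column span of a standard Gaussian $d\times k$ matrix $\Xi$. Rotation invariance gives $\mathbb E[\Xi\Xi^\top\mid P]=dP$. By Jensen's inequality, the left side is at most $\prod_j\mathbb Ee^{\lambda_j(\chi_k^2-k)/d}$, where the $\lambda_j$ are the eigenvalues of $B$. Now use $\mathbb Ee^{v(\chi_k^2-k)}\le e^{2kv^2}$ for $|v|\le1/4$.

(ii) In (R), apply (i) to the symmetric part of $(u/p)x'x^\top$. In (C), $\langle x,Px'\rangle/p$ is the mean of $k$ numbers in $[-1,1]$ sampled without replacement. Hoeffding (1963) then gives the bound $e^{u^2/(2k)}$.

For (G) and (iii) we use polarization. If $\|x\|,\|x'\|\le1$, then $\langle x,Qx'\rangle$ is a fixed convex combination of $\langle e,Qe\rangle$, $-\langle e',Qe'\rangle$ and $0$, where $e,e'$ are unit vectors along $x\pm x'$. So it suffices to bound $\mathbb Ee^{v(Z-p)}$. Since $Z\in[0,1]$ has mean $p$, this is at most $e^{p(e^v-1-v)}\le e^{pv^2}$ for $|v|\le1$. Taking $v=u/p$ settles (G).

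(iii) If $v>d/4$, then $v(Z-p)\le4v^2Z/d$. If $v\le d/4$, then $\mathbb Ee^{v(Z-p)}\le e^{4pv^2/d}$. This follows from (i) when $|v|\le d/4$, and from $v(Z-p)\le|v|p$ otherwise. Finally, $e^{4pv^2/d}\le\mathbb Ee^{4v^2Z/d}$ by Jensen's inequality. ∎

**Lemma 3.** Let the vectors $a_s,g_s,z_s$ and the symmetric matrices $N_s$ be functions of $\xi_0,\dots,\xi_{s-1}$ alone. Suppose that, for constants $b_s^\pm$,
$$\|a_s\|_*\le b_s^+,\qquad \|g_s\|_*+\|N_s\|_*\|z_s\|_*\le b_s^-.$$
Let $B_\pm=\sum_{s<\tau}(b_s^\pm)^2>0$, and suppose $\kappa=B_-/B_+\ge1$. With $\rho,\psi$ defined by this $\kappa$, put
$$u_s=\rho a_s+\psi(Qg_s-N_sQz_s),\qquad M=\sum_{s<\tau}\langle u_s,\xi_s\rangle,\qquad K^2=\rho B_+ .$$
Then $\mathbb EM=0$ and $\mathbb EM^2\le K^2$. If $\omega=\alpha K/\sqrt{k_*}<1/10$, then $\mathbb Ee^{\lambda M}\le e^{\lambda^2K^2(1+10\omega)/2}$ for $|\lambda|\le\alpha$.

*Proof.* Write $Qg_s-N_sQz_s=b_s^-(c_1Qx_1+c_2\hat NQx_2)$. Here $c_1,c_2\ge0$ and $c_1+c_2\le1$, while $x_1$, $x_2$ and the symmetric matrix $\hat N$ have $*$-norm at most one. None of them depends on $P$. In each setting the Euclidean norm is at most the $*$-norm, for vectors and for symmetric matrices. By convexity and (4),
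$$\begin{aligned}\|u_s\|^2\le{}&\rho^2(b_s^+)^2+\psi^2p(1-p)(b_s^-)^2+\psi^2(1-2p)(b_s^-)^2\sum_{j=1}^2c_j\langle x_j,Qx_j\rangle\\&+2\rho\psi b_s^-\big(c_1\langle a_s,Qx_1\rangle+c_2\langle\hat Na_s,Qx_2\rangle\big).\end{aligned}$$
Let $\mathcal E=\sum_s\|u_s\|^2$. By (1), the first two terms sum over $s$ to $K^2$. The others form a nonnegative combination of terms $\langle x,Qx'\rangle$ with $\|x\|_*,\|x'\|_*\le1$. Their total weight is at most
$$\psi^2B_-+2\rho\psi\sqrt{B_+B_-}\le3\psi B_-=3K^2/p .$$
Since $M$ is a sum of martingale differences, $\mathbb EM=0$ and $\mathbb EM^2=\mathbb E\mathcal E\le K^2$.

Condition on the noise, which is independent of $P$. Jensen's inequality and Lemma 2(ii) give
$$\mathbb Ee^{v\mathcal E}\le\exp\big(vK^2+18v^2K^4/k_*\big)\qquad\text{if }0\le3vK^2\le k_*/4 .$$
Let $q=1+3\omega$, with conjugate exponent $\bar q=q/(3\omega)$. Given $P$, the variable $\exp(q\lambda M-q^2\lambda^2\mathcal E/2)$ has mean one. The choice $v=q\bar q\lambda^2/2$ is allowed, because $3vK^2\le q^2\omega k_*/2\le k_*/4$. By Hölder's inequality,
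$$\mathbb Ee^{\lambda M}\le\big(\mathbb Ee^{v\mathcal E}\big)^{1/\bar q}\le\exp\Big(\frac{\lambda^2K^2}2\,(q+3q^3\omega)\Big).$$
Since $q\le1.3$, we have $q+3q^3\omega\le1+10\omega$. ∎

The next lemma is a linearized form of the shift scheduling of Feldman et al. (2018).

**Lemma 4.** Let $\gamma\in[0,1]$, $W_0=0$ and $W_{s+1}>\gamma W_s$. Let $w_0=0$ and $w_{s+1}=T_sw_s+h_s$, where $\|T_s\|_*\le\gamma$ and $\|h_s\|_*\le W_{s+1}-\gamma W_s$. Let $0=r_0\le\dots\le r_\tau=W_\tau$ with $r_s\le W_s$. Then there are vectors $g_s$, each a function of $(T_j,h_j)_{j\le s}$, such that the sequence $z_0=0$, $z_{s+1}=T_sz_s+g_s$ satisfies
$$\|g_s\|_*\le r_{s+1}-\gamma r_s,\qquad\|z_s\|_*\le r_s,\qquad z_\tau=w_\tau .$$

*Proof.* Set
$$g_s=\frac{r_{s+1}-\gamma r_s}{W_{s+1}-\gamma r_s}\,(w_{s+1}-T_sz_s).$$
The coefficient lies in $[0,1]$. Suppose $\|w_s-z_s\|_*\le W_s-r_s$. Then $\|w_{s+1}-T_sz_s\|_*\le W_{s+1}-\gamma r_s$. This gives the bound on $g_s$ and also $\|w_{s+1}-z_{s+1}\|_*\le W_{s+1}-r_{s+1}$. All three claims follow by induction. ∎

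## Appendix B. Proofs of Theorems 1 and 2

**Linearization.** By Assumption 2, $P\theta_s$ is a function of $(P,P\tilde\theta_s)$. We may therefore let the adversary observe $P\tilde\theta_s$ in place of $P\theta_s$. Run the solver on $F_t=(1-t)F+tF'$, which also satisfies the Hessian bound, and call the observation $O_t$.

Fix $t$. Almost surely, $\mathrm{proj}_{\mathcal X}$ is differentiable at every $\tilde\theta_s$ with $s\ge1$. Its derivative $D_s$ is diagonal with entries in $\{0,1\}$ and commutes with $Q$. Put $D_0=I$, $e_s=-\eta_s(\nabla F'-\nabla F)(\theta_s)$, and
$$J_s=I-\eta_s\nabla^2F_t(\theta_s)=\bar\gamma_sI+N_s,\qquad\bar\gamma_s=1-\eta_s\tfrac{L+\mu}2,\qquad\|N_s\|_*\le\beta_s=\eta_s\tfrac{L-\mu}2 .$$
The derivative $w_s=\partial_t\tilde\theta_s$ satisfies
$$w_0=0,\qquad w_{s+1}=J_sD_sw_s+e_s .$$
Hence $\|w_s\|_*\le W_s$, with $W_s$ as in Theorem 2. The quantities $J_s,D_s,e_s,w_{s+1}$ are functions of $\xi_0,\dots,\xi_{s-1}$ alone.

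**Integration by parts.** We use the method of Bismut (1984). Suppose $Y_0=0$, each $Y_{s+1}$ is a bounded function of $(P,\xi_0,\dots,\xi_{s-1})$, and $PY_s=Pw_s$ at every observed time. Define
$$u_s=\frac{Y_{s+1}-J_sD_sY_s}{\eta_s\sigma},\qquad M_t=\sum_{s<\tau}\langle u_s,\xi_s\rangle . \tag{5}$$
The derivative of $\tilde\theta_s$ with respect to the noise, in the direction $(u_0,\dots,u_{\tau-1})$, equals $Y_s$. So for $h$ as in Lemma 1, almost surely,
$$\partial_th(O_t)=\sum_s\langle\nabla_{\xi_s}h(O_t),u_s\rangle .$$
The function $h(O_t)$ is Lipschitz in $t$ and in the noise, and $u_s$ does not depend on $\xi_s$. Dominated convergence and Gaussian integration by parts give $\frac d{dt}\mathbb Eh(O_t)=\mathbb E[h(O_t)M_t]$.

If $u_s$ has the form required by Lemma 3, then Lemma 1 gives (2). For $0\le h\le1$ we also get $|\frac d{dt}\mathbb Eh(O_t)|\le\frac12\mathbb E|M_t|\le K/2$, which is the total variation bound. It remains to choose $Y$.

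**Choice for Theorem 2.** Take $Y_s=Rw_s$, so that $PY_s=Pw_s$ for all $s$. Since $Q$ commutes with $D_s$,
$$\eta_s\sigma u_s=\rho e_s+\psi\big(Q(e_s+N_sD_sw_s)-N_sQD_sw_s\big).$$
Lemma 3 applies with $b_s^+=\Delta/\sigma$ and $b_s^-=(\Delta+(L-\mu)W_s)/\sigma$. Then $B_+=\tau\Delta^2/\sigma^2$ and $B_-/B_+=\hat\kappa$. ∎

**Choice for Theorem 1.** Now $\gamma_\pm=\bar\gamma\pm\beta\in[0,1]$. The sequence $W_s=\eta\Delta\sum_{j<s}\gamma_+^j$ is concave, and $W_\tau=W$. With the convention $0^0=1$, define
$$r_s^\pm=W\gamma_\pm^{\tau-s}\,\frac{\sum_{j<s}\gamma_\pm^{2j}}{\sum_{j<\tau}\gamma_\pm^{2j}}.$$
If $\gamma_\pm=e^{-c}$ with $0<c<\infty$, this equals $W\sinh(cs)/\sinh(c\tau)$. So $r_s^\pm$ is nondecreasing and $r_s^\pm\le Ws/\tau\le W_s$. The cases $\gamma_\pm\in\{0,1\}$ follow by continuity. Moreover,
$$b_s^\pm:=\frac{r_{s+1}^\pm-\gamma_\pm r_s^\pm}{\eta\sigma}=\frac{\eta\sigma W\gamma_\pm^{\tau-1-s}}{A_\pm},\qquad\text{so}\qquad B_\pm=\frac{W^2}{A_\pm}.$$

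Apply Lemma 4 to the sequence $w_s$ in two ways.

- Take $T_s=J_sD_s$, $h_s=e_s$, $\gamma=\gamma_+$ and the radii $r_s^+$. Call the result $(g_s^+,z_s^+)$. Then $\|g_s^+\|_*\le\eta\sigma b_s^+$.
- Take $T_s=\bar\gamma D_s$, $h_s=N_sD_sw_s+e_s$, $\gamma=\bar\gamma$ and the radii $r_s^-$. This is allowed, because $\|h_s\|_*\le\beta W_s+\eta\Delta=W_{s+1}-\bar\gamma W_s$. Call the result $(g_s^-,z_s^-)$. Then $\|g_s^-\|_*+\beta\|z_s^-\|_*\le r_{s+1}^--\gamma_-r_s^-=\eta\sigma b_s^-$.

Set $Y_s=\rho z_s^++\psi Qz_s^-$. Then $Y_\tau=Rw_\tau$, so $PY_\tau=Pw_\tau$. By (5),
$$\eta\sigma u_s=\rho g_s^++\psi\big(Qg_s^--N_sQD_sz_s^-\big).$$
Lemma 3 applies with $\kappa=A_+/A_-$ and $K^2=\rho W^2/A_+$. ∎

## Appendix C. Proof of Theorem 3

(a) Let $e=(1,\dots,1)/\sqrt d$ and $H=LI-(L-\mu)ee^\top$. Take $F(\theta)=\frac12\theta^\top H\theta$ and $F'(\theta)=F(\theta)-\Delta\langle e,\theta\rangle$. The two last iterates are Gaussian, with common covariance $A_-I+(A_+-A_-)ee^\top$ and means differing by $We$. Given $P$, the divergence between their projections is
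$$\frac\alpha2\cdot\frac{W^2Z}{A_-+(A_+-A_-)Z}=\frac{\alpha W^2}{2A_+}\,\rho(\kappa,Z),\qquad\kappa=\frac{A_+}{A_-}. \tag{6}$$
For random-$k$ we always have $Z=p$, which gives equality.

For the rotated sparsifier, Jensen's inequality shows that the joint divergence is at least the mean of (6). A second application, under the law of $Z$ reweighted by $Z/p$, gives
$$\mathbb E\rho(\kappa,Z)\ge\frac{\kappa p}{1+(\kappa-1)\mathbb EZ^2/p}\ge\frac k{k+2}\,\rho(\kappa,p).$$

(b) Use the same quadratics. Along an eigenvector of $H$ with eigenvalue $\lambda$, the coefficient of $\xi_j$ in $\sum_{s=1}^\tau\theta_s$ is $\sigma(1-(1-\eta\lambda)^{\tau-j})/\lambda$. So the average iterate has variance $(1+o(1))\sigma^2/(\tau\lambda^2)$ in that direction. Its means differ by $(1+o(1))(\Delta/\mu)e$. Now repeat the argument of (a). The variance ratio and $\hat\kappa$ both tend to $(L/\mu)^2$.

(c) Let $\mathbf e_1$ be the first basis vector and $u=(0,1,\dots,1)/\sqrt{d-1}$. Put $E=\mathbf e_1u^\top+u\mathbf e_1^\top$ and $H=\mu(2I-E)$. Take $F(\theta)=\frac12\theta^\top H\theta$ and $F'(\theta)=F(\theta)-\langle g,\theta\rangle$, where $g=\Delta\sqrt{1-1/d}\,u$.

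The matrix $J=I-\eta H=(I+E)/3$ has nonnegative entries and norm $2/3$. The means of the first coordinate of $\theta_\tau$ therefore differ by at least $\eta(Jg)_1\ge\eta\Delta/\sqrt{18}$. Its variance is at most $9\eta^2\sigma^2/5$. This coordinate is released with probability $p$, so
$$e^{(\alpha-1)D_\alpha(O\|O')}\ge p\exp\Big(\frac{\alpha(\alpha-1)}2\cdot\frac{5\Delta^2}{162\sigma^2}\Big).$$
The claim follows since $5/324>1/66$. ∎

## Appendix D. Proof of Theorem 4

We move only part of the way along a transport map, as in Ascolani et al. (2024). The determinant bound is of the kind used by Barthe (1998). The bound on the potential parallels the analysis of parallel coordinate descent (Richtárik and Takáč, 2016).

**Reduction.** Assume $\mathrm{KL}(\nu\|\pi)<\infty$. Truncating, mollifying and normalizing $d\nu/d\pi$ gives measures that converge to $\nu$ in total variation and whose relative entropies converge to $\mathrm{KL}(\nu\|\pi)$. By lower semicontinuity and Fatou's lemma, we may assume that $d\nu/d\pi$ is smooth and lies between positive constants.

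Between positive, locally Hölder densities on $\mathbb R^d$, the Brenier map is a $C^1$ diffeomorphism and the gradient of a strictly convex function (Cordero-Erausquin and Figalli, 2019). Let $\Phi$ be this map from $\pi$ to $\nu$, and put
$$\Phi_P(x)=x+R(\Phi(x)-x).$$
In part (c), we define $\rho$, $\psi$ and $R$ with $\kappa=1$. In all cases $0\preceq R\preceq I$, $\mathbb ER=\rho I$ and $P\Phi_P=P\Phi$.

The map $\Phi_P$ is injective. Indeed, suppose $\Phi_P(x)=\Phi_P(x')$, and put $a=x-x'$ and $b=\Phi(x)-\Phi(x')$. Then $(I-R)a+Rb=0$, so $a_jb_j\le0$ for every $j$ in an eigenbasis of $R$. Strict monotonicity of $\Phi$ forces $a=0$.

**Jacobian.** Let $B=\nabla\Phi(x)\succ0$ and $\tilde B=\mathrm{diag}(B,I)$. Let $S$ be the $2d\times d$ isometry with blocks $R^{1/2}$ and $(I-R)^{1/2}$. Then $\det\nabla\Phi_P(x)=\det(S^\top\tilde BS)>0$. Jensen's inequality, applied in an eigenbasis of $S^\top\tilde BS$, gives
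$$\log\det(S^\top\tilde BS)\ge\operatorname{tr}\big(S^\top(\log\tilde B)S\big)=\operatorname{tr}(R\log B).$$
Therefore
$$\mathbb E_P\log\det\nabla\Phi_P(x)\ge\rho\log\det\nabla\Phi(x). \tag{7}$$

**Potential.** Put $w=\Phi(x)-x$ and $U=V-\frac\mu2\|\cdot\|^2$, which is convex. In (a) and (b), set $L=\kappa\mu$. We claim that
$$\mathbb E_PU(x+Rw)\le(1-\rho)U(x)+\rho U(x+w)+\tfrac{L-\mu}2\psi^2p(1-p)\|w\|^2. \tag{8}$$
In (a) and (c) we have $\nabla^2U\preceq(L-\mu)I$. Expanding around $x+\rho w$ and using (4) and convexity gives (8).

In (b), assume $w\ne0$ and define $Z$ with $e=w/\|w\|$. Then
$$Rw=\big(1-\psi(1-Z)\big)w+r\,\Omega,\qquad r=\psi\sqrt{Z(1-Z)}\,\|w\|,$$
where $\Omega$ is uniform on the unit sphere of $w^\perp$ and independent of $Z$. Since $\nabla^2U\succeq0$, the Laplacian of $U$ along $w^\perp$ is at most $(L-\mu)d$. By the mean value inequality, averaging over $\Omega$ raises $U$ by at most $(L-\mu)dr^2/(2(d-1))$. The coefficient of $w$ lies in $[0,1]$ and has mean $\rho$, so convexity applies along $w$. Finally, $\mathbb EZ(1-Z)=p(1-p)\frac d{d+2}$ and $d^2\le(d-1)(d+2)$. This proves (8).

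By (1) and (4),
$$\mathbb E_P\|x+Rw\|^2=(1-\rho)\|x\|^2+\rho\|x+w\|^2-(\kappa-1)\psi^2p(1-p)\|w\|^2 .$$
Adding $\mu/2$ times this identity to (8) gives
$$\mathbb E_PV(\Phi_P(x))-V(x)\le\rho\big(V(\Phi(x))-V(x)\big)+\tfrac{L-\kappa\mu}2\psi^2p(1-p)\|w\|^2. \tag{9}$$

**Conclusion.** For an injective $C^1$ map $\Psi$ with positive Jacobian determinant, put $\ell_\Psi=V\circ\Psi-V-\log\det\nabla\Psi$. This is the log-density of the image measure $\Psi_\#\pi$ with respect to $\pi$, evaluated at $\Psi(x)$. So $\int\ell_\Psi\,d\pi=\mathrm{KL}(\Psi_\#\pi\|\pi)$. The negative part of $\ell_\Psi$ has integral at most $1/e$, which justifies exchanging integrals below.

Since $P\Phi_P=P\Phi$, data processing gives $\mathrm{KL}(\nu_P\|\pi_P)\le\int\ell_{\Phi_P}d\pi$. By (7) and (9),
$$\mathbb E_P\,\mathrm{KL}(\nu_P\|\pi_P)\le\rho\,\mathrm{KL}(\nu\|\pi)+\tfrac{L-\kappa\mu}2\psi^2p(1-p)\,\mathcal W_2^2(\nu,\pi).$$
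The last term vanishes in (a) and (b). In (c) we have $\rho=p$ and $\kappa=\psi=1$, and the transport hypothesis finishes the proof.

For equality in (a), take $\pi=\mathcal N(0,H^{-1})$ and $\nu=\mathcal N(e,H^{-1})$ with $H,e$ from Appendix C(a), and compute as in (6). ∎

## Appendix E. Proof of Theorem 5

We use the fact that $D_\alpha$ is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014).

(a) Apply Theorem 1 with $F=V$, $F'=V'$, $\Delta=G$ and $\sigma^2=2/\eta$. The solver is then the unadjusted Langevin algorithm. As $\tau\to\infty$ and then $\eta\to0$, its law converges to the Gibbs measure (Durmus and Moulines, 2019). In the same limit, $W\to G/\mu$, $A_+\to1/\mu$ and $A_-\to1/L$. This proves (a).

(b) By mollification, assume that $V$ and $V'$ are smooth. By decreasing $\bar\kappa$ or $L$, assume that $\bar\kappa\mu\le L\le\bar\kappa\mu d$. Put $W=G/\mu$ and $\Lambda=\bar\kappa G^2/\mu$. For $|\lambda|\le\alpha$,
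$$\lambda^2\Lambda\le\lambda^2LW^2\le d/288. \tag{10}$$
Fix $t$, and let $X$ have density proportional to $e^{-V_t}$, where $V_t=(1-t)V+tV'$. Let $f$ be $V'-V$, centered under this law. Let $\mathcal L=\operatorname{tr}\nabla^2-\langle\nabla V_t,\nabla\rangle$, with semigroup $\mathcal P_r$.

We use three standard consequences of $\nabla^2V_t\succeq\mu I$ (Bakry et al., 2014, Chapters 3–5). For the $G$-Lipschitz function $f$ and any bounded function $g$,
$$\|\nabla\mathcal P_rf\|\le e^{-\mu r}G,\qquad 2r\|\nabla\mathcal P_rg\|^2\le\mathcal P_r(g^2),\qquad \mathbb Ee^{cf(X)}\le e^{c^2G^2/(2\mu)}.$$

**A vector field.** Let $v=\nabla\int_0^\infty\mathcal P_rf\,dr$. Then $\|v\|\le W$, the matrix $\nabla v$ is symmetric, and
$$\langle\nabla V_t,v\rangle-\operatorname{tr}\nabla v=f. \tag{11}$$
Differentiating (11) gives $(L-\mathcal L)v=g$, where $g=\nabla f+(LI-\nabla^2V_t)v$ satisfies $\|g\|\le LW$. Since $v$ is bounded, $v=\int_0^\infty e^{-Lr}\mathcal P_rg\,dr$. Summing the second standard bound over the components of $g$ gives
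$$\|\nabla v\|_F\le LW\int_0^\infty\frac{e^{-Lr}}{\sqrt{2r}}\,dr\le\sqrt{2L}\,W .$$

**The derivative in $t$.** The gradient in $X$ of $h=h(P,PX)$ lies in the range of $P$. Two integrations by parts and (11) give
$$\frac d{dt}\mathbb Eh=-\mathbb E[hf]=-\mathbb E\langle\nabla_Xh,Pv\rangle=\mathbb E[hM_t],$$
where
$$M_t=-pf-\langle\nabla V_t,Qv\rangle+\operatorname{tr}(Q\nabla v).$$
We bound the exponential moment of each term at the parameter $3\lambda$.

For the first term, the third standard bound gives $e^{4.5\lambda^2p\Lambda}$.

For the last term, (10) gives $\|3\lambda\nabla v\|\le d/4$. Lemma 2(i) then gives $e^{36\lambda^2pLW^2/d}\le e^{36\lambda^2p\Lambda}$.

For the middle term, let $\phi(c)=\mathbb Ee^{c\|\nabla V_t\|^2}$. This is finite for $2cL<1$, because $\|\nabla V_t\|^2\le2L(V_t-\min V_t)$. Integration by parts gives
$$\phi'(c)=\mathbb E\Big[\big(\operatorname{tr}\nabla^2V_t+2c\langle\nabla V_t,\nabla^2V_t\nabla V_t\rangle\big)e^{c\|\nabla V_t\|^2}\Big]\le\bar\kappa\mu d\,\phi(c)+2cL\,\phi'(c).$$
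Hence $\log\phi(c)\le\frac43c\bar\kappa\mu d$ for $0\le c\le1/(8L)$. Using Lemma 2(iii), then (10), then Lemma 2(i), we obtain
$$\mathbb Ee^{-3\lambda\langle\nabla V_t,Qv\rangle}\le\mathbb E\,\phi(36\lambda^2W^2Z/d)\le\mathbb Ee^{48\lambda^2\Lambda Z}\le e^{64\lambda^2p\Lambda}.$$

Hölder's inequality now gives $\mathbb Ee^{\lambda M_t}\le e^{35\lambda^2p\Lambda}$, and Lemma 1 completes the proof. ∎

## Appendix F. Proof of Theorem 6

The map $\theta\mapsto\theta-\eta\nabla F(\theta)$ multiplies distances by a factor between $\gamma_-$ and $\gamma_+$. Comparing two independent runs gives $\operatorname{tr}\mathrm{Cov}(y)\ge dA_-$. Comparing a run with the noiseless one gives $\mathbb E\|y-y^\circ\|^2\le dA_+=\Gamma$. By (4),
$$\mathbb E\|\mathcal S(y)-y\|^2=(1/p-1)\,\mathbb E\|y\|^2 .$$

(a) The error bound follows at once. For privacy, write the added noise as $\varsigma\xi_\tau$, with $\varsigma^2=(1/p-1)A_-$ and an independent $\xi_\tau\sim\mathcal N(0,I)$. In Appendix B, take $Y_s=\rho z_s^+$ and produce the remaining displacement $(1-\rho)w_\tau$ through $\xi_\tau$. This gives
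$$M_t=\frac\rho{\eta\sigma}\sum_{s<\tau}\langle g_s^+,\xi_s\rangle+\frac{1-\rho}\varsigma\langle w_\tau,\xi_\tau\rangle .$$
The conditional variances of the terms sum to at most $\rho^2B_++\psi^2p(1-p)B_-=K^2$. So $\mathbb Ee^{\lambda M_t}\le e^{\lambda^2K^2/2}$ for all $\lambda$, and Lemma 1 applies.

(b) Given the $y_i$, the errors $\mathcal S_i(y_i)-y_i$ are independent and centered. The left side therefore equals
$$\mathbb E\Big\|\frac1n\sum_i(y_i-y_i^\circ)\Big\|^2+\frac{1-p}{n^2p}\sum_i\mathbb E\|y_i\|^2 .$$
The first term is at most $\Gamma$, and $\mathbb E\|y_i\|^2\le2(r^2+\Gamma)$. ∎
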